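\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\ER}{\exists\mathbb R}
\newcommand{\cP}{\mathcal P}

\title{The Remaining Options for $L_1$-subspace Signal Processing Are $\exists\mathbb R$-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Markopoulos, Karystinos, and Pados listed three definitions of an $L_1$-norm signal subspace and reduced one of them, maximum projection, to a search over binary matrices. We show that their reduction cannot be extended to the other two unless $\mathrm{NP}=\ER$. Minimizing the $L_1$ reconstruction error of an orthogonal projection is $\ER$-complete for every fixed number $K\ge1$ of components, and it is NP-hard already for one component and two samples. $L_1$ low-rank approximation is $\ER$-complete for every fixed $K\ge2$. Both problems reproduce exactly the minimum and the minimizers of an arbitrary polynomial on a cube, with a single pattern of residual signs throughout its interior. We prove that this fails for rank-one approximation, where the signs of a local minimizer and of its residual determine its error. We close with data matrices whose unique optimal subspace has exponential algebraic degree.
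\end{abstract}

\section{Introduction}

The principal subspace of a data matrix can be defined by low-rank approximation, by the reconstruction error of an orthogonal projection, or by maximum projection. The definitions agree in the $L_2$ norm. They separate when the $L_1$ norm is adopted for protection against outliers.

Markopoulos, Karystinos, and Pados \cite{MKP13,MKP14} set the three $L_1$ problems side by side and solved the third. They showed that $K$ optimal components of $N$ samples of dimension $D$ can be read off an $N\times K$ binary matrix. Hence, for fixed $K$, the problem lies in NP, rational data have a rational optimal subspace, and $2^{NK}$ candidates suffice however large $D$ is. For $K=1$, their running time $N^{\mathcal O(D)}$ is now known to have the right order of exponent under the Exponential Time Hypothesis \cite{Das}.

We ask how much of this theory extends to the two error-minimization problems. The known NP-hardness of the first \cite{GV} does not decide the question, since maximum projection is NP-hard too. Our answer has three parts.
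\begin{enumerate}
\item For the reconstruction error, all three consequences above fail with a single component. The problem is $\ER$-complete, its solution can have degree $2^{\Omega(D)}$ over $\mathbb Q$, and it is NP-hard for $N=2$.
\item For low-rank approximation, $\ER$-completeness and exponential degree hold for every fixed $K\ge2$.
\item For rank-one approximation, a weak form of the binary reformulation survives: signs determine the error of a local minimizer.
\end{enumerate}
The completeness results follow from universality statements in the tradition of Mn\"ev \cite{Mnev}.

\section{Problem Statement}

Let $X\in\mathbb Q^{D\times N}$ and $K\le D$. Write $\|A\|_1=\sum_{i,j}|A_{ij}|$, $\langle A,B\rangle=\tr(AB^T)$, and $\sgn 0=0$. The three problems of \cite{MKP13} are
\begin{align*}
\cP_1:\quad&\min\{\|X-Y\|_1:\ \rank Y\le K\},\\
\cP_2:\quad&\min\{\|X-RR^TX\|_1:\ R\in\R^{D\times K},\ R^TR=I_K\},\\
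\cP_3:\quad&\max\{\|X^TR\|_1:\ R\in\R^{D\times K},\ R^TR=I_K\}.
\end{align*}
The decision versions of $\cP_1$ and $\cP_2$ ask whether the minimum is at most a given rational number. Our results also hold with ``less than'' in place of ``at most.'' The class $\ER$ consists of the problems that reduce in polynomial time to real solvability of polynomial equations and inequalities with integer coefficients. It contains NP and is conjectured to be larger \cite{Comp}. Both decision problems belong to $\ER$, as is seen by introducing one variable for each absolute value.

By \cite{MKP13}, the value of $\cP_3$ is the maximum of the nuclear norm $\|XB\|_*$ over $B\in\{\pm1\}^{N\times K}$. Any $K$-dimensional subspace that contains the columns of $XB_{\rm opt}$ is optimal, and it can be chosen rational. For fixed $K$, the matrix $B_{\rm opt}$ is a certificate that can be checked in polynomial time.

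Our constructions also use a sign matrix, but fix it in advance. For $B\in\{0,\pm1\}^{D\times N}$ and a residual $E$, define the \emph{slack}
\begin{equation}\label{slack}
\sigma=\|E\|_1-\langle E,B\rangle=\sum_{i,j}\big(|E_{ij}|-B_{ij}E_{ij}\big).
\end{equation}
Every term is nonnegative. Thus $|E_{ij}|\le\sigma$ where $B_{ij}=0$, and $B_{ij}E_{ij}\ge-\sigma$ everywhere.

We reduce from the minimization of a nonconstant polynomial $f\in\mathbb Z[w_1,\dots,w_p]$ on $[-1,1]^p$. It is given by its monomials, with exponents in unary. We denote its degree by $d$ and its minimum by $f^*$. The next two lemmas adapt known devices: repeated squaring to obtain strict inequalities \cite{SS}, and the simulation of products by inversions of numbers in a small range \cite{AAM}.

\begin{lemma}\label{lem:sign}
It is $\ER$-hard to distinguish $f^*<0$ from $f^*>0$.
\end{lemma}

\begin{proof}
Solvability in $[1/2,2]^p$ of equations of the forms $u_i=1$, $u_i+u_j=u_k$, and $u_iu_j=1$ is $\ER$-complete \cite{AAM}. Substitute $u_i=(5+3w_i)/4$, sum the squared defects, and clear denominators. This gives an integer polynomial $g\ge0$ of degree at most four, which has a zero in the cube exactly when the system is solvable. By \cite[Thm.~1]{JPT}, a nonzero minimum of such a $g$ on the cube is at least $2^{-2^q}$, where $q\ge1$ is an explicit polynomial in the length of $g$.

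For $y\in[-1,1]^q$, put $y_0=1$, $v_k=4y_k-y_{k-1}^2$, and $h(y)=\|v\|_2^2-y_q^2$. Let $\bar y$ be the point with $v=0$. Then $0<\bar y_q\le2^{-2^q}$ and $h(\bar y)<0$. From
\[
|y_k-\bar y_k|\le|v_k|/4+|y_{k-1}-\bar y_{k-1}|/2
\]
and the Cauchy--Schwarz inequality we obtain $(y_q-\bar y_q)^2\le\|v\|_2^2/12$. Hence $h\ge-2\bar y_q^2>-2^{-2^q}$. Take $f=g(w)+h(y)$.
\end{proof}

A \emph{program} with parameter $\epsilon>0$ has variables $z_j=1+x_j$, $1\le j\le m$, where $m\ge p+2$. Its first constraints are
\[
|x_j|\le\epsilon\quad(j\le p),\qquad x_{p+1}=\epsilon.
\]
Each later variable is defined from earlier ones by one of
\[
x_j=x_k+x_l,\qquad x_j=x_k-x_l,\qquad 2x_j=x_k,\qquad z_k(1+z_j)=2.
\]
The first three have the form $z_a+z_b-z_c-1=0$ and are called \emph{additions}. The fourth is called an \emph{inversion}. For $w\in[-1,1]^p$, let $z(w)$ be the solution with $x_j=\epsilon w_j$ for $j\le p$. Throughout, $\Lambda=10^{m+1}$.

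\begin{lemma}\label{lem:prog}
From $f$ one can construct in polynomial time a program such that, for every $0<\epsilon\le\Lambda^{-2}$:
\begin{enumerate}
\item[(a)] $z_m(w)=1+\epsilon^df(w)$ and $|z_j(w)-1|\le\Lambda\epsilon$ for all $j$ and $w$.
\item[(b)] If $z\in\R^m$ violates each constraint by at most $\rho\le1/\Lambda$, then $\|z-z(w)\|_\infty\le\Lambda\rho$, where $w$ is the point of the cube nearest to $(x_1,\dots,x_p)/\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
An inversion followed by a halving computes $\iota(x)=1/(1+x)-1$. Products are then available through
\[
x^2=-\iota\Big(\frac{\iota(x)+\iota(-x)}2\Big),\qquad xy=\frac{(x+y)^2-x^2-y^2}2.
\]
Integer multiples are obtained by doubling and adding. We evaluate the homogenization of $f$ at $(x_1,\dots,x_{p+1})$ in this way. The number of steps does not depend on $\epsilon$. Each step multiplies $\max_j|x_j|$ by at most $4$ while this maximum is at most $1/2$, which proves (a).

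For (b), let $\Delta_j=\max_{k\le j}|z_k-z_k(w)|$, so that $\Delta_{p+1}\le\rho$. If $\Delta_{j-1}\le10^{j-1}\rho$, then $z_k,z_k(w)\ge1/2$ for all $k<j$. Each of the four definitions then gives $\Delta_j\le8\Delta_{j-1}+2\rho\le10^j\rho$.
\end{proof}

\section{The Minimum-reconstruction-error Component}

This section treats $\cP_2$ with $K=1$. After reviewing earlier work, we show that two samples make the problem hard. We then show that it contains every polynomial minimization problem on a cube.

\subsection{Earlier Work}

Park and Klabjan \cite{PK} attack $\cP_2$ by iteratively reweighted least squares, without a guarantee of optimality. They point out that its solutions may differ from those of $\cP_1$. We know of no earlier hardness result stated for $\cP_2$.

\subsection{Hardness for Two Samples}

For two samples, the maximum-projection component is parallel to their sum or to their difference. Proposition~\ref{prop:two} rules out any efficient counterpart for $\cP_2$ unless $\mathrm P=\mathrm{NP}$.

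\begin{proposition}\label{prop:two}
Problem $\cP_2$ is NP-hard for $K=1$ and $N=2$.
\end{proposition}

\begin{proof}
Take a Subset Sum instance with positive integers $v_1,\dots,v_n$ and target $0<T\le V=\sum_i v_i$. Put $L=n+6$ and $\xi=1/(1000LV^2)$. Row $0$ of $X$ is $(M,M+1)$, where $M$ is large. The other rows are
\[
(a_i,b_i)=(1-\xi v_i,\,-2\xi v_i)\ \ (i\le n),\qquad
(a_{n+1},b_{n+1})=(\tfrac12,\,4\xi T),\qquad
(a_{n+2},b_{n+2})=(-1,\,-L).
\]
Let $\Omega=\prod_i[b_i,a_i]$ and $C_0=\sum_i(a_i-b_i)$. For $t\in\R^{n+2}$, define
\[
g(t)=\sum_it_i(a_i-t_i),\qquad h(t)=\sum_it_i(b_i-t_i),\qquad \Psi(t)=\sum_it_i+|g(t)|+|h(t)|.
\]
In this proof, $\mathcal O(\cdot)$ hides factors polynomial in $n$.

\emph{1) Expansion of the error:} Consider the line spanned by $(M,t)$, with $\|t\|_\infty=\mathcal O(1)$. The two samples project to this vector multiplied by
\[
1+\frac{g(t)}{M^2+\|t\|_2^2}\qquad\text{and}\qquad1+\frac{M+h(t)}{M^2+\|t\|_2^2}.
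\]
Put $\theta=1+1/M$. Up to $\mathcal O(M^{-2})$, row $0$ contributes $(|g|+|h|)/M$ to the error, and row $i$ contributes $|a_i-t_i|+|b_i-\theta t_i|$. The total is therefore
\begin{equation}\label{expand}
C_0+\frac{\Psi(t)}M+2\sum_i\big[(t_i-a_i)_++(b_i-\theta t_i)_+\big]+\mathcal O(M^{-2}).
\end{equation}
Any point of $\Omega$ can be moved by $\mathcal O(1/M)$ so that the sum in \eqref{expand} vanishes. This proves the upper bound in
\begin{equation}\label{opt2}
\mathrm{OPT}=C_0+M^{-1}\min_\Omega\Psi+\mathcal O(M^{-2}).
\end{equation}

In particular, an optimal line has error at most $C_0+1$. The projection of the first sample onto it is then within $C_0+1$ of $(M,a)$, so the line is spanned by some $(M,t)$ with $\|t\|_\infty=\mathcal O(1)$. Comparing \eqref{expand} with the upper bound shows that $t$ is within $\mathcal O(1/M)$ of $\Omega$. Since $\Psi$ is $\mathcal O(1)$-Lipschitz in this region, the lower bound in \eqref{opt2} follows.

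\emph{2) Minimization of $\Psi$:} With $\lambda_i=1-a_i+b_i/2$, direct expansion gives
\[
\Psi=\sum_i\psi_i(t_i)+\big(|g|+\tfrac g2\big)+\big(|h|-h\big),\qquad
\psi_i(t)=\tfrac12(t-b_i)(a_i-t)+\lambda_it+\tfrac12a_ib_i.
\]
Here $\lambda_i=0$ for $i\le n$, while $\lambda_{n+1}\ge1/2$ and $\lambda_{n+2}\le-1$. Thus $\sum_i\psi_i$ attains its minimum $\Psi_0$ on $\Omega$ at one vertex $t^I$ for each $I\subseteq\{1,\dots,n\}$. This vertex has $t_i=b_i$ for $i\in I\cup\{n+1\}$ and $t_i=a_i$ otherwise. At these vertices,
\[
h(t^I)\ge L-1-n>0,\qquad\Big|g(t^I)-2\xi\Big(T-\sum_{i\in I}v_i\Big)\Big|\le18\xi^2V^2.
\]
If some subset has sum $T$, then $\min_\Omega\Psi\le\Psi_0+27\xi^2V^2=\Psi_0+0.027\,\xi/L$.

Otherwise, $|g(t^I)|\ge\xi$ for every $I$. Let $t\in\Omega$ have $L_1$ distance $\Delta$ from the nearest $t^I$. Then $\sum_i\psi_i(t_i)\ge\Psi_0+\Delta/4$. The partial derivatives of $g$ are bounded by $3L$ on $\Omega$, so
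\[
\Psi(t)-\Psi_0\ge\Delta/4+(\xi-3L\Delta)_+/2\ge\xi/(12L).
\]
Choose $M=\mathrm{poly}(n)/\xi$ so that the remainder in \eqref{opt2} is below $\xi/(50LM)$. The threshold $C_0+(\Psi_0+\xi/(20L))/M$ then separates the two cases strictly.
\end{proof}

\subsection{Representation of an Arbitrary Polynomial}

\begin{proposition}\label{prop:P2}
Given $f$, one can compute in polynomial time a rational matrix $X$ and rationals $\tau$ and $\kappa>0$ with the following property. There is a continuous one-to-one family of lines, indexed by $w\in[-1,1]^p$, such that:
\begin{enumerate}
\item[(i)] the line indexed by $w$ has reconstruction error $\tau+\kappa f(w)$;
\item[(ii)] the solutions of $\cP_2$ with $K=1$ are exactly the lines with $f(w)=f^*$;
\item[(iii)] the residual has the same signs for all $w\in(-1,1)^p$.
\end{enumerate}
\end{proposition}

The proof assigns one residual entry to each constraint of the program. Further samples make $XB^T$ equal to a multiple of the identity, apart from one entry. All projectors of a given rank have the same trace, so only that entry and the slack affect the error.

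\begin{proof}
Take the program of Lemma~\ref{lem:prog} with $\epsilon=\Lambda^{-2}$. Let $D=2m+3\ge9$. Label the coordinates $0,1,\dots,m$, $0',1',\dots,m'$, and $*$, with unit vectors $e_i$. Represent a line by a vector $r$ with $\|r\|_2^2=D$, and put $Q=I-rr^T/D$. The residual is $QX$.

Define $r(w)$ by $r_0=r_{0'}=1$, $r_j=r_{j'}=z_j(w)$, and $r_*>0$. Since $|r_*^2-1|\le6m/\Lambda$, this is well defined, and every coordinate of $r(w)$ is within $1/16$ of $1$.

\emph{1) Samples for the constraints:} Write each linear constraint of the program as $\ell^Tr=0$ or $\ell^Tr\le0$, replacing $z_j$ by $r_j$ and the constant $1$ by $r_{0'}$. Each bound $|x_j|\le\epsilon$ gives two inequalities. Add the equations $r_j-r_{j'}=0$ for $1\le j\le m$. Form a matrix $C$ from the following columns, each with one marked entry.
\begin{center}
\begin{tabular}{lll}
Purpose&Column $c$&Marked row\\\hline
normalization&$e_0+(D-1)e_{0'}$&$0$\\
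normalization&$e_{0'}+(D-1)e_0$&$0'$\\
$\ell^Tr=0$ or $\ell^Tr\le0$&$e_0+(D-1)e_{0'}+D\ell$&$0$\\
$z_k(1+z_j)=2$&$e_k-e_{k'}+\frac D2(e_j+e_{0'})$&$k$
\end{tabular}
\end{center}
Each marked entry equals $1$. Every other entry is at most $0$ or at least $3$, and we let a sign matrix $S$ have $-1$ or $+1$ there, respectively. At a marked entry, $S$ has $+1$ if the column represents an inequality and $0$ otherwise.

At $r=r(w)$, every coordinate of $rr^Tc/D$ lies in $(0,2)$. The unmarked entries of $QC$ therefore have the signs in $S$. A marked entry of $QC$ equals $-\ell^Tr\ge0$ for an inequality and $0$ otherwise. The inequalities are strict in the open cube.

\emph{2) Balancing samples:} Let $J$ be the $D\times D$ matrix of ones. Set
\[
H=2I-J,\qquad\mu=\frac1{6D^3\Lambda},\qquad G=CS^T+\mu De_0e_m^T,\qquad M=4D(1+\|G\|_1),
\]
\[
X=[\,C\ \ (MI-G)H^{-1}\,],\qquad B=[\,S\ \ H\,].
\]
Then $XB^T=MI-\mu De_0e_m^T$. For every $r$, equation \eqref{slack} becomes
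\begin{equation}\label{main2}
\|QX\|_1=M(D-1)+\mu r_0r_m+\sigma(r).
\end{equation}

We have $2QH^{-1}=Q-QJ/(D-2)$. At $r(w)$, the entries of $QJ$ have modulus at most $33/256$, and the off-diagonal entries of $Q$ are at most $-(15/16)^2/D$. Hence $QH^{-1}$ has the signs in $H$, with all moduli at least $1/(4D)$. The entries of $QGH^{-1}$ have modulus at most $\|G\|_1/2$, because $H^{-1}$ has spectral norm $1/2$. Thus $Q(MI-G)H^{-1}$ has the signs in $H$.

This proves (iii) and shows that $\sigma(r(w))=0$. By \eqref{main2}, (i) holds with $\tau=M(D-1)+\mu$ and $\kappa=\mu\epsilon^d$.

\emph{3) No other line is optimal:} Let $r$ be arbitrary and put $\sigma=\sigma(r)$. If $\sigma>1/(2D^2\Lambda)=3D\mu$, then $\mu r_0r_m+\sigma>2\mu$, since $|r_0r_m|\le D/2$. Such a line is worse than every $r(w)$. Assume therefore that $\sigma\le1/(2D^2\Lambda)$.

The normalization columns give
\[
|r_0^2+(D-1)r_0r_{0'}-D|\le D\sigma,\qquad|r_{0'}^2+(D-1)r_0r_{0'}-D|\le D\sigma.
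\]
Adding these and using $r_0^2+r_{0'}^2\le D$ shows that $r_0r_{0'}>0$. Replacing $r$ by $-r$ if necessary, we take both positive. Subtracting gives $|r_0^2-r_{0'}^2|\le2D\sigma$. The number $(r_0^2+(D-1)r_0r_{0'})/D$ lies between the two squares and within $\sigma$ of $1$. Hence
\[
|r_0-1|\le3D\sigma,\qquad|r_{0'}-1|\le3D\sigma.
\]

The marked residual of a linear constraint equals that of the first normalization column minus $r_0\ell^Tr$. Thus $|\ell^Tr|\le4\sigma$ for an equation and $\ell^Tr\le4\sigma$ for an inequality. For an inversion,
\[
\big|1-r_k(r_k-r_{k'})/D-r_k(r_j+r_{0'})/2\big|\le\sigma.
\]
Since $|r_k|\le\sqrt D$, the vector $z=(r_1,\dots,r_m)$ violates each program constraint by at most $2D^2\sigma\le1/\Lambda$. Lemma~\ref{lem:prog}(b) supplies $w$ with $|r_0r_m-z_m(w)|\le3D^2\Lambda\sigma$. By \eqref{main2},
\[
\|QX\|_1\ge\tau+\kappa f(w)+\sigma/2.
\]
An optimal line must therefore have $\sigma=0$ and $f(w)=f^*$. Then $r=r(w)$, except possibly for the sign of $r_*$. The residual of the first column in row $*$ is $-r_*$, and its sign in $S$ is $-1$. Hence $r_*\ge0$, which proves (ii).
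\end{proof}

\section{Multiple Minimum-error Components}

We now turn to $\cP_1$ with two components, and then to both problems with any fixed $K$.

\subsection{Earlier Work}

Ke and Kanade \cite{KK} approached $\cP_1$ by alternating convex programs. Gillis and Vavasis \cite{GV} proved it NP-hard already for $K=1$. Approximation algorithms appear in \cite{SWZ}, and an approximation scheme for fixed $K$ in \cite{Ban}. Whether the problem is $\ER$-complete is the $L_1$ case of Problem A-Open8 in \cite{Comp}.

The closest $\ER$-completeness results concern problems with hard constraints. They include rank-three matrix completion, due to Shitov \cite{Shitov}, and rank-constrained optimization with linear constraints \cite{BCP}. Our construction begins with a partially specified matrix and, as in \cite{Shitov}, fixes coordinates by an identity block. We need a partial matrix of rank two whose completions are stable under small errors, so that a fully observed $L_1$ problem can simulate it.

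\subsection{Representation of an Arbitrary Polynomial with Two Components}

\begin{proposition}\label{prop:P1}
Given $f$, one can compute in polynomial time a rational matrix $X$ and rationals $\tau$ and $\kappa>0$ with the following property. There is a continuous family of rank-two matrices $Y(w)$, $w\in[-1,1]^p$, with distinct column spaces, such that:
\begin{enumerate}
\item[(i)] $\|X-Y(w)\|_1=\tau+\kappa f(w)$;
\item[(ii)] the solutions of $\cP_1$ with $K=2$ are exactly the $Y(w)$ with $f(w)=f^*$, and $Y(w)$ is a local minimizer whenever $w$ is a local minimizer of $f$ on the cube;
\item[(iii)] $\sgn Y(w)$ and $\sgn(X-Y(w))$ are constant on $(-1,1)^p$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take the program of Lemma~\ref{lem:prog}. In this proof, the constants in $\mathcal O(\cdot)$ are absolute.

\emph{1) A partially specified matrix:} We attach a vector in $\R^2$ to each row and each column, and take inner products as entries. Three rows $\alpha,\beta,\gamma$ carry $(1,0)$, $(0,1)$, and $(1,-1)$. With $z_0=1$, a row $[a,b]$ carries $(z_a,z_b)$. We include the rows $[j,0]$ and $[0,j]$ for $1\le j\le m$, and the row $[a,b]$ for each addition $z_a+z_b=z_c+1$. The columns are as follows, where a dot ranges over the rows present.
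\begin{center}
\begin{tabular}{lll}
Column&Vector&Rows of its \emph{fixed} entries\\\hline
$1$&$(1,0)$&$\alpha,\beta,\gamma$, $[0,\cdot]$, $[p+1,0]$\\
$2$&$(0,1)$&$\alpha,\beta,\gamma$, $[\cdot,0]$\\
$U_j$, $1\le j\le m$&$(1/z_j,0)$&$\beta$, $[j,\cdot]$\\
$V_j$, $1\le j\le m$&$(0,1/z_j)$&$\alpha$, $[\cdot,j]$\\
$S_j$, $1\le j\le m$&$\frac2{1+z_j}(1,1)$&$\gamma$, $[j,0]$, $[0,j]$, and $[a,b]$ for each addition with $c=j$\\
one per inversion $z_k(1+z_j)=2$&$(2/z_k,-1)$&$\beta$, $[k,0]$, $[0,j]$
\end{tabular}
\end{center}
Let $Z(w)$ be this matrix at $z=z(w)$, and let $Z^\circ$ be its value at $z=(1,\dots,1)$. Obtain $A$ from $Z^\circ$ by changing the entry $([p+1,0],1)$ to $1+\epsilon$. The program equations show that $Z(w)$ agrees with $A$ at every fixed entry.

Let $n=\mathcal O(m)$ bound the numbers of rows and columns. For a sufficiently small absolute rational constant $c_0>0$, put
\[
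\eta=c_0/(n^3\Lambda),\qquad\epsilon=\eta/\Lambda^2,\qquad\mu=c_0/(n\Lambda).
\]
Define $W$ to be $0$ at the fixed entries, $\epsilon$ at $([j,0],1)$ for $j\le p$, and $\eta$ elsewhere. The entries of $Z(w)-Z^\circ$ have modulus at most $10\Lambda\epsilon<\eta$. Thus $|Z(w)-A|\le W$ entrywise. For $w$ in the open cube, the inequality is strict wherever $W>0$. Also, $Z^\circ$ is an integer matrix whose zero entries are all fixed, so $\sgn Z(w)=\sgn Z^\circ$.

\emph{2) The data matrix:} With $\Gamma=\sgn W$, put
\[
\tilde X=\begin{bmatrix}A+W&A-W\\A-W&A+W\end{bmatrix},\qquad
B=\begin{bmatrix}\Gamma&-\Gamma\\-\Gamma&\Gamma\end{bmatrix},\qquad
\tilde Y(w)=\begin{bmatrix}Z(w)&Z(w)\\Z(w)&Z(w)\end{bmatrix}.
\]
Obtain $X$ from $\tilde X$ by multiplying the upper copy of row $[m,0]$ by $1+\mu$ and the left copy of column $1$ by $1-\mu$. Obtain $Y(w)$ from $\tilde Y(w)$ in the same way. Step 1 gives (iii). The column space of $Y(w)$ determines $w$: its unique vector with upper entries $1,0$ in rows $\alpha,\beta$ has entry $1+\epsilon w_j$ in row $[j,0]$, $j\le p$.

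The scaling preserves rank. Hence $\cP_1$ amounts to minimizing
\[
F(\tilde Y)=\sum_{i,j}\omega_{ij}|\tilde X_{ij}-\tilde Y_{ij}|
\]
over matrices of rank at most two, where $\omega_{ij}\in[1-\mu,1+\mu]$ is the factor applied to entry $(i,j)$. Let $\sigma$ be the unweighted slack of $\tilde X-\tilde Y$ with respect to $B$. It vanishes at $\tilde Y(w)$, and $F(\tilde Y(w))\le16n^2\eta$.

For both parts of (ii), it suffices to consider $\tilde Y$ with $F(\tilde Y)<20n^2\eta$. By the choice of $\eta$, all four blocks of such a matrix are entrywise within $\delta=1/(16n)$ of $Z^\circ$, and $\sigma=\mathcal O(c_0/\Lambda)$.

\emph{3) The four blocks nearly agree:} Let $R$ consist of the left copies of columns $1$ and $2$ of $\tilde Y$. It has rank two, since its rows $\alpha,\beta$ are within $\delta$ of the identity. The left copy of any column $j$ minus its right copy therefore equals $Rh$ for some $h\in\R^2$. Let $\sigma_j$ be the slack in these two copies.

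Column $j$ has two fixed entries whose rows carry, in $Z^\circ$, distinct vectors $u,v$ from the list $(1,0)$, $(0,1)$, $(1,-1)$, $(1,1)$. For any such pair, $|u^Th|+|v^Th|\ge\|h\|_\infty$. Consequently,
\[
\sigma_j\ge(1-4\delta)\|h\|_\infty\ge\|h\|_\infty/2.
\]
Thus the two copies of column $j$ differ entrywise by $\mathcal O(\sigma)$.

The upper and lower halves of $R$ differ entrywise by at most $2\delta$. The two copies of column $j$ therefore contribute at most $4n\delta\|h\|_\infty\le\sigma_j/2$, in modulus, to $\langle\tilde Y,B\rangle$. Summing over $j$ gives
\begin{equation}\label{half}
|\langle\tilde Y,B\rangle|\le\sigma/2.
\end{equation}

Every row has fixed entries in two columns that carry $(1,0)$ and $(0,1)$ in $Z^\circ$. Apply the same argument to rows, with the upper rows $\alpha,\beta$ as a basis. It shows that the two copies of each row also differ entrywise by $\mathcal O(\sigma)$.

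\emph{4) Recovery of the program:} Let $Z$ be the upper left block of $\tilde Y$, and let $z_j$ be its entry $([j,0],1)$. The slack bounds $Z$ above by $A+W+\sigma$, and it bounds the upper right block below by $A-W-\sigma$. By Step 3,
\[
|Z-A|\le W+\mathcal O(\sigma).
\]
Write $\approx$ for equality up to $\mathcal O(\sigma)$. The submatrix of $Z$ on rows $\alpha,\beta$ and columns $1,2$ is $\approx I$. Since $\rank Z=2$, we obtain $Z_{ij}\approx r_i^Ts_j$, where $r_i=(Z_{i1},Z_{i2})$ and $s_j=(Z_{\alpha j},Z_{\beta j})$. These vectors are within $\delta$ of those of $Z^\circ$. The fixed entries now give the following relations.
\begin{itemize}
\item Columns $1$ and $2$ give $r_\gamma\approx(1,-1)$ and $r_{[j,0]}\approx(z_j,1)$. They also make the first coordinate of $r_{[0,j]}$ approximately $1$.
\item The vector of $S_j$ is $\approx(t,t)$ with $t\ge1/2$. Its fixed rows other than $\gamma$ therefore have coordinate sum $\approx z_j+1$. In particular, $r_{[0,j]}\approx(1,z_j)$.
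\item The vectors of $U_a$ and $V_b$ are $\approx(t,0)$ and $\approx(0,t')$ with $t,t'\ge1/2$. Hence $r_{[a,b]}\approx(z_a,z_b)$, and each addition satisfies $z_a+z_b\approx z_c+1$.
\item The vector of an inversion column is $\approx(t,-1)$ with $tz_k\approx2$ and $t\approx1+z_j$. Hence $z_k(1+z_j)\approx2$.
\end{itemize}
Column $1$ also enforces the constraints on $z_1,\dots,z_{p+1}$. Thus $z$ violates each constraint by $\mathcal O(\sigma)$, which is at most $1/\Lambda$ for small $c_0$. Lemma~\ref{lem:prog}(b) gives a point $w$, depending continuously on $\tilde Y$, with
\begin{equation}\label{close}
|z_m-z_m(w)|=\mathcal O(\Lambda\sigma).
\end{equation}
If $\sigma=0$, all these relations are exact and $\tilde Y=\tilde Y(w)$.

\emph{5) The error:} Put $\tau_0=\sum_{i,j}\omega_{ij}B_{ij}\tilde X_{ij}$. Then
\[
F(\tilde Y)\ge\tau_0-\sum_{i,j}\omega_{ij}B_{ij}\tilde Y_{ij}+(1-\mu)\sigma,
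\]
with equality if $\sigma=0$. Expanding the weights,
\[
\sum_{i,j}\omega_{ij}B_{ij}\tilde Y_{ij}=\langle\tilde Y,B\rangle+\mu T_{\rm row}-\mu T_{\rm col}-\mu^2z_m.
\]
Here $T_{\rm row}$ and $T_{\rm col}$ are the sums of $B_{ij}\tilde Y_{ij}$ along the scaled row and the scaled column. Each is a sum of at most $n$ differences between copies of an entry, so each is $\mathcal O(n\sigma)$. By \eqref{half}, \eqref{close}, and the choice of $\mu$,
\[
F(\tilde Y)\ge\tau_0+\mu^2z_m(w)+\sigma/4,
\]
again with equality if $\sigma=0$. This proves (i) and the global part of (ii), with $\tau=\tau_0+\mu^2$ and $\kappa=\mu^2\epsilon^d$. The local part follows because $w$ depends continuously on $\tilde Y$.
\end{proof}

\subsection{Any Fixed Number of Components}

\begin{proposition}\label{prop:all}
Problem $\cP_2$ is $\ER$-complete for every fixed $K\ge1$, and it is NP-hard for $N=K+1$. Problem $\cP_1$ is $\ER$-complete for every fixed $K\ge2$.
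\end{proposition}

The sample size $K+1$ is the least possible, because $N\le K$ samples can be reconstructed without error.

\begin{proof}
Lemma~\ref{lem:sign} and Propositions~\ref{prop:two}--\ref{prop:P1} cover the smallest values of $K$. We raise $K$ by adjoining a large diagonal entry, a standard device (compare \cite{GV}). Put $L=\|X\|_1$, $M=3(D+1)(L+1)$, and $\hat X=\mathrm{diag}(X,M)$. In either problem, the optimum of $\hat X$ with $K+1$ components is at most the optimum of $X$ with $K$. We prove the reverse inequality.

For $\cP_1$, let $\left[\begin{smallmatrix}Y&b\\c^T&t\end{smallmatrix}\right]$ be optimal for $\hat X$. Its error is at most $L$, so $\|c\|_1\le L<t$. The Schur complement $Y-bc^T/t$ has rank at most $K$. Its distance from $X$ is at most $\|X-Y\|_1+\|b\|_1$, as required.

For $\cP_2$, let $P$ be an orthogonal projector of rank $K+1$, let $e=e_{D+1}$, and put $\theta=\|e-Pe\|_2$. Take $u=Pe/\|Pe\|_2$, or any unit vector in the range of $P$ if $Pe=0$. Then $P-uu^T$ is a rank-$K$ projector that annihilates $e$, and the component of $u$ orthogonal to $e$ has norm $\theta$. Replacing $P$ by $P-uu^T$ changes the error on the first $N$ samples by at most $\sqrt{D+1}\,L\theta$. The error of $P$ on the last sample is at least $M\theta$, which covers this change.
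\end{proof}

\subsection{The Exceptional Case of Rank One}

The next proposition shows that Proposition~\ref{prop:P1} has no counterpart for $K=1$.

\begin{proposition}\label{prop:one}
Let $\mathcal C$ be the set of rank-one matrices $Y$ with prescribed $\sgn Y$ and $\sgn(X-Y)$. All local minimizers of $\|X-Y\|_1$ on $\mathcal C$ have the same error. In particular, if $\mathcal C$ contains a solution of $\cP_1$ with $K=1$, then every local minimizer on $\mathcal C$ is a solution.
\end{proposition}

\begin{proof}
The support of $Y$ is a fixed rectangle, on which $Y_{ij}=\pm e^{s_i-s_j}$ with fixed signs. Here $s$ has one coordinate for each row and each column of the rectangle. Every prescribed residual sign is either automatic or a condition on $s_i-s_j$, namely a strict inequality or an equation. The admissible $s$ therefore form a convex, relatively open subset of a translate of
\[
\mathcal L=\{h:\ h_i=h_j\text{ whenever }X_{ij}=Y_{ij}\ne0\}.
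\]
On this set the error is a constant plus
\[
G(s)=\sum_{i,j}g_{ij}e^{s_i-s_j},\qquad g_{ij}\in\{0,\pm1\}.
\]
At a local minimizer $s$, the second-order condition reads
\begin{equation}\label{second}
\sum_{i,j}g_{ij}e^{s_i-s_j}(h_i-h_j)^2\ge0\qquad(h\in\mathcal L).
\end{equation}
If $v\in\mathcal L$, then the coordinatewise images $\cos v$ and $\sin v$ also lie in $\mathcal L$. Adding \eqref{second} for these two vectors gives
\[
\operatorname{Re}G(s+\mathrm iv)=\sum_{i,j}g_{ij}e^{s_i-s_j}\cos(v_i-v_j)\le G(s).
\]

Now let $s$ and $s'$ be local minimizers. The entire function $\varphi(\zeta)=G(s+\zeta(s'-s))$ is bounded on the strip $0\le\operatorname{Re}\zeta\le1$. Its real part is at most $G(s)$ on the left boundary and at most $G(s')$ on the right boundary. Hadamard's three-lines theorem, applied to $e^\varphi$, gives
\[
\varphi(t)\le(1-t)G(s)+tG(s')\qquad(0\le t\le1).
\]
Local minimality of $s$ forces $G(s')\ge G(s)$, and symmetry gives equality.
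\end{proof}

The function $G$ need not be convex, since its coefficients can have both signs. Ahmadi and Zhang \cite{AZ} found a comparable rigidity for the local minima of cubic polynomials.

\section{Illustrations}

\subsection*{Example 1 - Algebraic Degree of the Optimal Subspace}

Let
\[
f=(2w_1^3-1)^2+\sum_{k<p}(w_{k+1}^3-w_k)^2.
\]
Its only minimizer has $w_p=2^{-1/3^p}$, which has degree $3^p$ by Eisenstein's criterion applied to $1/w_p$. The program has $m=\mathcal O(p)$ variables, so Propositions~\ref{prop:P2} and \ref{prop:P1} give rational data with $D,N=\mathcal O(p)$.

In each case the optimal subspace is unique, and $w_p$ is a rational function over $\mathbb Q$ of any of its bases. The entries of every basis therefore generate a field of degree at least $3^p=2^{\Omega(D)}$. No complexity assumption is involved. The same data have a rational optimal subspace under $\cP_3$.

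\subsection*{Example 2 - Local Minima with Identical Signs}

The polynomial $\phi(t)=18t^4+4t^3-6t^2$ has local minima at $-1/2$ and $1/3$, with values $-7/8$ and $-8/27$. Hence $f=\sum_{k=1}^p2^k\phi(w_k)$ has $2^p$ local minimizers in the open cube, all with different values.

Proposition~\ref{prop:P1} turns $f$ into a rank-two problem of size polynomial in $p$. This problem has $2^p$ local minimizers with pairwise different errors, all sharing $\sgn Y$ and $\sgn(X-Y)$. By Proposition~\ref{prop:one}, a rank-one problem cannot have even two such minimizers.

\section{Conclusions}

Of the three $L_1$ subspaces in \cite{MKP13}, only the maximum-projection subspace admits, for every fixed $K$, a reformulation over short binary strings with efficiently checkable values, unless $\mathrm{NP}=\ER$. The reconstruction-error problem contains all polynomial minimization on a cube with one component, and low-rank approximation does so with two. In rank-one approximation, signs still determine the error of a local minimizer. Whether that case belongs to NP remains open. Our lower bounds concern exact solutions, and the two-sample bound uses numbers encoded in binary, so they do not exclude approximation schemes such as that of \cite{Ban}.

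\end{document}
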